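# Exact Moreau–Rockafellar Formulas for ε-Strictly Efficient Subdifferentials of Set-valued Maps and Their Application

Claude

*Autonomous unpublished manuscript*

**Abstract** The ε-Moreau–Rockafellar inclusion for ε-strictly efficient subdifferentials of cone-convex set-valued maps is replaced by exact formulas. Firstly, under a continuity qualification, an operator is shown to be a subgradient of a sum at an ε-strictly minimal value exactly when each of its splittings can be corrected, by maps of rank at most one, to a splitting into subgradients. Secondly, the qualification is removed. The assumptions are then a bounded base, proper lower semicontinuous scalarizations, ε ≠ 0, a reference value that is minimal with an error smaller than ε, and a dimension bound. The bound is shown to be sharp for finite-dimensional ranges. For two maps, one of them single-valued, it gives an exact formula on every locally convex domain when the range has dimension at least three. Finally, under these assumptions, a necessary and sufficient multiplier rule without a Slater condition is derived for convex constraints with closed epigraph.

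**Key words** set-valued map; ε-strict efficiency; subdifferential; exact sum rule; qualification condition; Lagrange multiplier

**2020 MR Subject Classification** 90C29, 49J52, 90C46

## 1 Introduction

Sum rules connect subdifferentials with optimality conditions. For two real convex functions satisfying a qualification condition, Hiriart-Urruty [1] expressed the ε-subdifferential of the sum exactly through those of the summands. For set-valued maps, Taa [2] obtained an inclusion for ε-weak subdifferentials. Zhou, Yang and Peng [3] and Li Yu [4] treated the subdifferential attached to the ε-strictly minimal points of Li and Xu [5]. For $C$-convex maps with a common domain, and under conditions used to ensure $\operatorname{int}\operatorname{epi}F_1\neq\emptyset$, Theorem 3.4 of [4] states that

$$\partial^B_{\varepsilon}(F_1+F_2)(\bar x,\bar y_1+\bar y_2)\subset\bigcup_{\substack{\varepsilon_1,\varepsilon_2\in C\\ \varepsilon_1+\varepsilon_2\in\varepsilon+Y\setminus\operatorname{int}C}}\big(\partial^B_{\varepsilon_1}F_1(\bar x,\bar y_1)+\partial^B_{\varepsilon_2}F_2(\bar x,\bar y_2)\big).\tag{1}$$

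Equalities are known for related subdifferentials. El Maghri and Laghdir [6], El Maghri [7] and Gutiérrez, Huerga, Jiménez and Novo [8] obtained them for vector maps by using a strong subdifferential for one summand. These results require a regularity hypothesis as well as a qualification. Dinh and Long [9] represented the epigraph of the conjugate of a sum under a continuity condition.

Qualifications have been removed in three other ways. Hiriart-Urruty and Phelps [10] take closures. Gutiérrez, Huerga, Novo and Thibault [11] take limits of subgradients at nearby points in reflexive spaces. Scott [12] restricts scalar functions on $\mathbb R^n$ to a smaller affine subspace.

The purpose of this paper is to obtain an equality that uses only strictly efficient subgradients of the given maps at the given point, with operators and errors that add up exactly. In the simplest case it reads

$$\partial^B_{\varepsilon}(F_1+F_2)(\bar x,\bar y_1+\bar y_2)=\bigcup_{U}\bigcap_{x,V}\bigcup_{0\le\lambda\le1}\Big(\{T_1\in\partial^U_{\lambda\varepsilon}F_1(\bar x,\bar y_1):T_1x\in V+\mathbb R\varepsilon\}+\partial^U_{(1-\lambda)\varepsilon}F_2(\bar x,\bar y_2)\Big).\tag{2}$$

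Here $U$ is the neighborhood in the definition of strict efficiency, $x$ runs over $X\setminus\{0\}$, and $V$ runs over the nonempty open subsets of $Y$.

For $Y=\mathbb R$ and $\varepsilon>0$, (2) is the formula of [1], which needs a qualification. We prove that it needs none when the values of $F_1$ have dimension at most $\nu<\infty$ and $\dim Y\ge\nu+3$. This is under hypotheses (H1) and (H2) of Section 3: a bounded base, proper lower semicontinuous scalarizations, $\varepsilon\ne0$, and a reference value that is minimal with a smaller error. These hypotheses place no condition on how the domains meet.

The main result, Theorem 3.4, treats any finite number of maps and prescribes the subgradients on subspaces of higher dimension. Its proof lets each summand use its own scalarizing functional and then counts dimensions. Genericity arguments are familiar in conic duality [13], where the problem data are generic. Here the maps and the operator are fixed, and only the splitting of the operator is generic.

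Section 2 collects definitions and lemmas. Section 3 proves the sum formulas and the sharpness of the dimension bound. Section 4 gives the optimality condition.

## 2 Preliminaries

Let $X\ne\{0\}$, $Y$ and $Z$ be real Hausdorff locally convex spaces, and let $L(X,Y)$ be the space of continuous linear operators. For $x^*\in X^*$ and $a\in Y$, the operator $x\mapsto x^*(x)a$ is written $x^*\otimes a$. The dimension of a set is that of its affine hull.

Let $C=\operatorname{cone}B$, where $B\subset Y$ is nonempty and convex and $0\notin\operatorname{cl}B$. Put $B^{st}=\{y^*\in Y^*:\inf_By^*>0\}$. Let $\mathcal U$ be the family of open convex balanced neighborhoods of $0$ that miss $B$. For $U\in\mathcal U$ put

$$K_U=\bigcup_{t>0}t(B+U).$$

This is an open convex cone with $0\notin K_U$, $C\setminus\{0\}\subset K_U$ and $K_U+C\subset K_U$.

A map $F:X\to2^Y$ is $C$-convex if $\operatorname{epi}F=\{(x,y):y\in F(x)+C\}$ is convex. The next two definitions are those of [5] and [4], written in terms of $K_U$.

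**Definition 2.1** Let $\varepsilon\in C$. A point $\bar y\in A\subset Y$ is ε-strictly minimal, written $\bar y\in\varepsilon\text{-}F\min(A,B)$, if $(A-\bar y+\varepsilon)\cap(-K_U)=\emptyset$ for some $U\in\mathcal U$.

**Definition 2.2** For $\bar y\in F(\bar x)$, $\varepsilon\in C$ and $U\in\mathcal U$, let

$$\partial^U_\varepsilon F(\bar x,\bar y)=\{T\in L(X,Y):y-\bar y-T(x-\bar x)+\varepsilon\notin-K_U\ \ \forall(x,y)\in\operatorname{graph}F\}.$$

The ε-strictly efficient subdifferential is $\partial^B_\varepsilon F(\bar x,\bar y)=\bigcup_{U\in\mathcal U}\partial^U_\varepsilon F(\bar x,\bar y)$.

The set $\partial^U_\varepsilon F(\bar x,\bar y)$ grows when $U$ shrinks or when an element of $C$ is added to $\varepsilon$. The following lemma is the usual scalarization, cf. [4, Theorem 3.2].

**Lemma 2.1** (i) If $A\neq\emptyset$, $A+C$ is convex and $A\cap(-K_U)=\emptyset$, then some $y^*\in B^{st}$ is nonnegative on $A$.

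(ii) Every $y^*\in B^{st}$ is positive on some $K_U$. If $y^*$ is positive on $K_U$ and $y^*(y-\bar y-T(x-\bar x)+\varepsilon)\ge0$ on $\operatorname{graph}F$, then $T\in\partial^U_\varepsilon F(\bar x,\bar y)$.

**Proof** (i) The set $A+C$ misses the open convex cone $-K_U$. Separation gives $y^*\ne0$ that is nonnegative on $A+C$ and on $K_U$. Hence $\inf_By^*\ge\sup_U(-y^*)>0$.

(ii) Take $U=\{y:|y^*(y)|<\frac12\inf_By^*\}$. The second assertion is immediate. ∎

**Lemma 2.2** Let $\mathcal N\subset X^*\times\mathbb R$ be stable under increasing the second coordinate. Put

$$h(x,t)=\sup_{(x^*,\lambda)\in\mathcal N}\big(x^*(x)-t\lambda\big),\qquad f=h(\cdot,1),$$

and suppose that $f(0)$ is finite. Then $h$ is sublinear and never $-\infty$, and

$$h(x,t)=+\infty\ \ (t<0),\qquad h(x,t)=tf(x/t)\ \ (t>0),\qquad h(x,0)=\lim_{t\downarrow0}h(x,t).$$

In particular $h$ is determined by $f$. If $h(x,0)<\infty$, then $\mathbb R_+x\subset\operatorname{dom}f$.

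**Proof** Only the assertions for $t=0$ need an argument. They follow from the lower semicontinuity of $h$ and the inequality $h(x,t)\le h(x,0)+tf(0)$ for $t>0$. ∎

**Lemma 2.3** Let $M$ be finite-dimensional, and let $W$ be a subspace of $M\times\mathbb R^N$ with $\dim W\le N$. The linear maps $R:M\to\mathbb R^N$ whose graphs meet $W$ only at $0$ form an open dense set of full measure.

**Proof** The condition says that $(x,v)\mapsto v-Rx$ is injective on $W$. This is the nonvanishing of one of finitely many minors, each a polynomial in $R$. It therefore suffices to find one such $R$.

Write $W=\{(x,R_0x+v):x\in M_0,\ v\in W_0\}$, where $M_0$ and $W_0$ are subspaces and $R_0$ is linear. Since $\dim M_0+\dim W_0\le N$, there is an injective linear $J:M_0\to\mathbb R^N$ whose range meets $W_0$ only at $0$. Any linear extension of $R_0-J$ works. ∎

We also use the Fenchel–Moreau theorem and two facts from [14, Theorems 6.6 and 10.8]. In finite dimensions, linear maps commute with taking relative interiors of convex sets. Finite concave functions on an open convex subset of $\mathbb R^q$ that converge pointwise to a finite limit converge locally uniformly.

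## 3 ε-Subdifferentials of sums of set-valued maps

Let $p\ge2$, and let $F_1,\dots,F_p:X\to2^Y$ be $C$-convex. Put $F=F_1+\dots+F_p$ and $E=\bigcap_i\operatorname{dom}F_i$. Fix $\bar x\in E$, $\bar y_i\in F_i(\bar x)$, $\bar y=\sum_i\bar y_i$ and $\varepsilon\in C$. Fix also $c\in C\setminus\{0\}$ with $\varepsilon\in\mathbb R_+c$, taking $c=\varepsilon$ if $\varepsilon\neq0$. In the proofs we translate so that $\bar x=0$ and $\bar y_i=0$.

For $y^*\in B^{st}$ define the convex function $f_i^{y^*}(x)=\inf y^*(F_i(x))$, with $\inf\emptyset=+\infty$. The following conditions are assumed only where they are named.

- **(CQ)** For each $y^*\in B^{st}$, the functions $f_1^{y^*},\dots,f_{p-1}^{y^*}$ are bounded above near some point of $\operatorname{dom}F_p$.
- **(H1)** $B$ is bounded, and every $f_i^{y^*}$ with $y^*\in B^{st}$ is lower semicontinuous and nowhere $-\infty$.
- **(H2)** $\varepsilon\ne0$, and $\bar y\in(\theta\varepsilon)\text{-}F\min(F(\bar x),B)$ for some $\theta\in[0,1)$.

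For $p=2$, (CQ) holds whenever the projection of $\operatorname{int}\operatorname{epi}F_1$ to $X$ meets $\operatorname{dom}F_2$, as in [4]. Condition (H2) is automatic when $\varepsilon\neq0$ and $F(\bar x)$ is a singleton.

We first show that, under (H1) and (H2), the right side of (1) carries no information when $\dim Y\ge2$.

**Theorem 3.1** Let $p=2$ and $\dim Y\ge2$, and assume (H1) and (H2). Then, for some $\lambda\in[0,1]$,

$$\partial^B_{\lambda\varepsilon}F_1(\bar x,\bar y_1)+\partial^B_{(1-\lambda)\varepsilon}F_2(\bar x,\bar y_2)=L(X,Y).$$

**Proof** By (H2) and Lemma 2.1 there is $y_1^*\in B^{st}$ with $y_1^*(\varepsilon)=1$ and $f_1^{y_1^*}(0)+f_2^{y_1^*}(0)>-1$. Choose $0\ne\zeta\in Y^*$ with $\zeta(\varepsilon)=0$.

For small $|s|$ we have $y_1^*+s\zeta\in B^{st}$. The function $s\mapsto f_2^{y_1^*+s\zeta}(0)$ is finite and concave near $0$, hence continuous there. So some $y_2^*=y_1^*+s\zeta\in B^{st}$ with $s\ne0$ satisfies $f_1^{y_1^*}(0)+f_2^{y_2^*}(0)>-1$.

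Choose $\lambda_i>-f_i^{y_i^*}(0)\ge0$ with $\lambda_1+\lambda_2=1$. The Fenchel–Moreau theorem gives $x_i^*\in X^*$ with $x_i^*-\lambda_i\le f_i^{y_i^*}$. Since $y_1^*,y_2^*$ are independent, there are $a_1,a_2\in Y$ with $y_i^*(a_j)=\delta_{ij}$. Given $T\in L(X,Y)$, put

$$T_1=x_1^*\otimes a_1+(y_2^*T-x_2^*)\otimes a_2,\qquad T_2=T-T_1.$$

Then $y_i^*T_i=x_i^*$, and Lemma 2.1(ii) gives $T_i\in\partial^B_{\lambda_i\varepsilon}F_i(0,0)$. ∎

An exact formula must therefore say more than that one decomposition of $T$ exists. We describe how many there are.

**Definition 3.1** A $(U,\varepsilon)$-decomposition of $T\in L(X,Y)$ is a tuple $(T_1,\dots,T_p)$ such that

$$\sum_iT_i=T,\qquad T_i\in\partial^U_{\lambda_i\varepsilon}F_i(\bar x,\bar y_i)\quad\text{for some }\lambda_i\ge0\text{ with }\sum_i\lambda_i=1.$$

For a subspace $M\subset X$, let $\mathcal A^U_\varepsilon(T,M)$ be the set of $S=(S_1,\dots,S_{p-1})\in L(M,Y)^{p-1}$ for which some $(U,\varepsilon)$-decomposition of $T$ satisfies

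$$(T_i-S_i)(M)\subset\mathbb Rc\qquad(i<p).$$

For finite-dimensional $M$, the space $L(M,Y)\cong Y^{\dim M}$ has the product topology. A *line* means a one-dimensional subspace. Note that $\mathcal A^U_\varepsilon(T,M)\subset\mathcal A^U_{\varepsilon+\eta c}(T,M)$ for $\eta>0$.

The next theorem supplies the converse inclusion in all our formulas. Its proof does not use convexity of the maps.

**Theorem 3.2** Let $\bar y\in\varepsilon\text{-}F\min(F(\bar x),B)$. Suppose that for some $U\in\mathcal U$ the set $\mathcal A^U_{\varepsilon+\eta c}(T,M)$ is dense for every line $M$ and every $\eta>0$. Then $T\in\partial^B_\varepsilon F(\bar x,\bar y)$.

**Proof** Shrink $U$ so that $F(0)+\varepsilon$ misses $-K$, where $K=K_U$. Suppose that

$$w=\sum_iy_i-Tx+\varepsilon\in-K$$

for some $x$ and $y_i\in F_i(x)$. Then $x\ne0$. Choose $\eta>0$ with $w+(2p-1)\eta c\in-K$.

The set $V=(\eta c-K)\cap(K-\eta c)$ is an open neighborhood of $0$. By density for $M=\mathbb Rx$, there is a $(U,\varepsilon+\eta c)$-decomposition with $y_i-T_ix\in V+\mathbb Rc$ for $i<p$. None of the vectors

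$$w_i=y_i-T_ix+\lambda_i(\varepsilon+\eta c)\qquad(1\le i\le p)$$

belongs to $-K$.

For $i<p$ write $w_i=u_i+a_ic$ with $u_i\in V$. If $a_i\le-\eta$, then $w_i\in(\eta+a_i)c-K\subset-K$. Thus $a_i>-\eta$, and so $w_i\in K-2\eta c$. Consequently

$$w_p=w+\eta c-\sum_{i<p}w_i\in w+(2p-1)\eta c-K\subset-K,$$

a contradiction. ∎

The hypothesis on $\bar y$ costs nothing, since $\partial^B_\varepsilon F(\bar x,\bar y)$ is empty when it fails.

**Theorem 3.3** Assume (CQ), and let $\bar y\in\varepsilon\text{-}F\min(F(\bar x),B)$. Then $T\in\partial^B_\varepsilon F(\bar x,\bar y)$ if and only if $\mathcal A^U_\varepsilon(T,X)=L(X,Y)^{p-1}$ for some $U\in\mathcal U$.

**Proof** Sufficiency. Every linear map from a line into $Y$ extends continuously to $X$, so Theorem 3.2 applies.

Necessity. We use the standard perturbation argument. By Lemma 2.1 there is $y^*\in B^{st}$, positive on some $K_U$, with $y^*(c)=1$ and $y^*(y-Tx)\ge-e$ on $\operatorname{graph}F$, where $e=y^*(\varepsilon)$. The function

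$$v(u_1,\dots,u_{p-1})=\inf\Big\{y^*\Big(\sum_iy_i-Tx\Big):x\in X,\ y_i\in F_i(x+u_i)\ (i<p),\ y_p\in F_p(x)\Big\}$$

is convex, satisfies $-e\le v(0)\le0$, and is bounded above near $0$ by (CQ). It therefore has a continuous subgradient $(x_1^*,\dots,x_{p-1}^*)$ at $0$.

With $x_p^*=y^*T-\sum_{i<p}x_i^*$, the subgradient inequality gives

$$\sum_{i=1}^p\big(y^*(y_i)-x_i^*(x_i)\big)\ge-e\qquad\text{whenever }(x_i,y_i)\in\operatorname{graph}F_i.$$

Each summand has infimum at most $0$. Hence there are $\lambda_i\ge0$ with sum $1$ such that the $i$th infimum is at least $-\lambda_ie$.

Given $S_1,\dots,S_{p-1}$, put $S_p=T-\sum_{i<p}S_i$ and $T_i=S_i+(x_i^*-y^*S_i)\otimes c$. Then $\sum_iT_i=T$ and $y^*T_i=x_i^*$. By Lemma 2.1(ii), this is the required decomposition. ∎

**Remark 3.1** The necessity part is valid for any topological vector space $X$. It contains (1), with $\varepsilon_1+\varepsilon_2=\varepsilon$.

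We now remove (CQ). Put $\nu_i=\sup_{x\in\operatorname{dom}F_i}\dim F_i(x)\in\{0,1,\dots,\infty\}$, and for an integer $q$ put

$$r_q=\sum_{i<p}\max\{q-\nu_i,0\}.$$

No restriction is placed on the dimension of the values of $F_p$. If $F_1,\dots,F_{p-1}$ are single-valued on their domains, then $r_q=(p-1)q$.

**Theorem 3.4** Assume (H1) and (H2). Let $q$ be an integer with $1\le q<\dim Y$, and let $T\in\partial^B_\varepsilon F(\bar x,\bar y)$. There is $U\in\mathcal U$ such that, for every finite-dimensional subspace $M\subset X$ with

$$\dim\big(M\cap(E-\bar x)\big)<r_q,\tag{3}$$

the set $\mathcal A^U_\varepsilon(T,M)$ contains an open dense subset of $L(M,Y)^{p-1}$. This subset has full measure if $\dim Y<\infty$. If $Y$ is normed, $U$ can be chosen independently of $q$.

**Proof** Put $N=(p-1)q$.

**Step 1** *A family of scalarizations.* By Lemma 2.1 and (H2), there are $y^*,\tilde y^*\in B^{st}$, both equal to $1$ at $\varepsilon$, such that

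$$y^*(y-Tx)\ge-1\ \text{ on }\operatorname{graph}F,\qquad\tilde y^*\ge-\theta\ \text{ on }F(0).$$

Choose $q$ independent functionals in $Y^*$ that vanish at $\varepsilon$ and whose span contains $\tilde y^*-y^*$. They define a surjection $\zeta:Y\to\mathbb R^q$. Put $y_b^*=y^*+b\cdot\zeta$ for $b\in\mathbb R^q$.

Let $\tau=\inf_By^*$. Choose $U\in\mathcal U$ on which $|y^*|<\tau/2$ and $\zeta$ is bounded. If $Y$ is normed, a ball depending only on $y^*$ will do. Since $B$ is bounded, there is an open ball $\Omega\subset\mathbb R^q$ centered at $0$ such that $y_b^*\ge\tau/4$ on $B+U$ for all $b\in\Omega$. Thus, for $b\in\Omega$,

$$y_b^*\in B^{st},\qquad y_b^*>0\text{ on }K_U,\qquad y_b^*(\varepsilon)=1.$$

Write $f_i(x,b)=f_i^{y_b^*}(x)$. For small $s>0$, the functional $(1-s)y^*+s\tilde y^*$ equals $y^*_{\hat b}$ for some $\hat b\in\Omega$. For this $\hat b$,

$$\sum_if_i(0,\hat b)>-1.\tag{4}$$

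Define the convex sets

$$\mathcal D_i=\{(b,x^*,\lambda)\in\Omega\times X^*\times\mathbb R:x^*(x)-\lambda\le y_b^*(y)\ \ \forall(x,y)\in\operatorname{graph}F_i\},\qquad\mathcal D=\prod_{i=1}^p\mathcal D_i.$$

We have $\lambda\ge0$ on $\mathcal D_i$, because $0\in F_i(0)$. Put

$$h_i(x,t,b)=\sup\{x^*(x)-t\lambda:(b,x^*,\lambda)\in\mathcal D_i\}.$$

By (H1) and the Fenchel–Moreau theorem, $h_i(\cdot,1,b)=f_i(\cdot,b)$. In particular every $b\in\Omega$ occurs in $\mathcal D_i$. Lemma 2.2 applies to $h_i(\cdot,\cdot,b)$, and the choice of $y^*$ gives

$$\sum_ih_i(x,t,0)-y^*Tx+t\ge0\qquad\text{for all }(x,t).\tag{5}$$

**Step 2** *The exceptional cone.* Fix $M$ satisfying (3), and let $k=\dim(M\cap E)$. Let $\Gamma$ be the set of $(x,t,v_1,\dots,v_{p-1})\in M\times\mathbb R\times\mathbb R^N$ such that

$$\sum_{i<p}\big(h_i(x,t,b_i)-b_i\cdot v_i\big)+h_p(x,t,0)-y^*Tx+t\le0\qquad\forall b_1,\dots,b_{p-1}\in\Omega.\tag{6}$$

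This is a convex cone. We claim that $\dim\Gamma\le N$.

At a point of $\Gamma$, all terms in (6) are finite. By Lemma 2.2, $t\ge0$ and $x\in\operatorname{span}(M\cap E)$. So the projection of $\Gamma$ to $M\times\mathbb R$ has dimension at most $k+1$.

Fix $(x,t)$ in this projection and fix $i<p$. Taking $b_j=0$ for $j\ne i$ in (6) and using (5), we obtain

$$h_i(x,t,b)\le h_i(x,t,0)+b\cdot v_i\qquad\forall b\in\Omega.\tag{7}$$

Suppose that $\nu_i<q$. We show that there is a subspace $H\subset\mathbb R^q$ of dimension $q-\nu_i$ such that

$$h_i(x,t,b)+h_i(x,t,-b)=2h_i(x,t,0)\qquad\forall b\in H\cap\Omega.\tag{8}$$

If $t>0$, choose $H$ inside the space of those $b$ for which $b\cdot\zeta$ is constant on $F_i(x/t)$. That space has codimension at most $\nu_i$.

If $t=0$, then $\mathbb R_+x\subset\operatorname{dom}F_i$. Take $t_n\downarrow0$ and the subspaces $H_n$ just constructed for $(x,t_n)$. Along a subsequence, orthonormal bases of $H_n$ converge to an orthonormal basis of a subspace $H$. The finite concave functions $h_i(x,t_n,\cdot)$ converge pointwise, hence locally uniformly, to the finite function $h_i(x,0,\cdot)$. So (8) passes to the limit.

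Applying (7) to $b$ and $-b$ and using (8) gives $b\cdot v_i=h_i(x,t,b)-h_i(x,t,0)$ for $b\in H\cap\Omega$. Thus $v_i$ lies in an affine subspace of dimension $\nu_i$ determined by $(x,t)$.

It follows that every fiber of $\Gamma$ over $M\times\mathbb R$ has dimension at most $\sum_{i<p}\min\{\nu_i,q\}=N-r_q$. Taking the fiber through a relative interior point of $\Gamma$, we get

$$\dim\Gamma\le k+1+N-r_q\le N.$$

Let $W$ be the span of the projection of $\Gamma$ to $M\times\mathbb R^N$. Call $S\in L(M,Y)^{p-1}$ *admissible* if the graph of

$$R_S=(\zeta S_1,\dots,\zeta S_{p-1}):M\to\mathbb R^N$$

meets $W$ only at $0$. The map $S\mapsto R_S$ is a continuous linear surjection onto a finite-dimensional space, hence open. By Lemma 2.3, the admissible $S$ form an open dense set, of full measure if $\dim Y<\infty$. It remains to show that they belong to $\mathcal A^U_\varepsilon(T,M)$.

**Step 3** *Exact balance on $M$.* Fix an admissible $S$ and put $S_p=T|_M-\sum_{i<p}S_i$. For $d=(b_i,x_i^*,\lambda_i)_{i=1}^p\in\mathcal D$, define the affine map

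$$\Psi(d)=\Big(\sum_i\big(x_i^*|_M-y_{b_i}^*S_i\big),\ 1-\sum_i\lambda_i\Big)\in M^*\times\mathbb R.$$

We claim that $0\in\operatorname{int}\Psi(\mathcal D)$. Otherwise, finite-dimensional separation gives a nonzero $(x,t)\in M\times\mathbb R$ with $\langle\Psi(d),(x,t)\rangle\le0$ on $\mathcal D$. Taking suprema over the $(x_i^*,\lambda_i)$ gives

$$\sum_{i=1}^p\big(h_i(x,t,b_i)-b_i\cdot\zeta S_ix\big)-y^*Tx+t\le0\qquad\forall b_1,\dots,b_p\in\Omega.\tag{9}$$

In particular $t\ge0$. Setting $b_p=0$ shows that $(x,t,R_Sx)\in\Gamma$, so $x=0$ by admissibility. Then $t>0$, and (9) with all $b_i=\hat b$ contradicts (4). The claim follows.

**Step 4** *Distinct scalarizations.* Put $\Delta(d)=(b_i-b_p)_{i<p}\in\mathbb R^N$. We show that some $d\in\mathcal D$ satisfies $\Psi(d)=0$ and $\Delta(d)\ne0$.

Suppose not, and consider the convex set $Q=\{(\Psi(d),\Delta(d)):d\in\mathcal D\}$. By Step 3, $\operatorname{ri}Q$ contains a point whose first component is $0$. By our supposition this point is the origin. Hence $Q$ is a neighborhood of $0$ in its span, and this span meets $\{0\}\times\mathbb R^N$ only at $0$. Therefore $\Delta=\Lambda\Psi$ on $\mathcal D$ for a linear map $\Lambda:M^*\times\mathbb R\to\mathbb R^N$.

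Since $\Delta(\mathcal D)\supset\Omega^{p-1}$, the map $\Lambda$ is onto. The range of its transpose is thus an $N$-dimensional subspace of $M\times\mathbb R$.

Let $(x,t)$ lie in this range. Then $\langle\Psi(d),(x,t)\rangle=0$ whenever all $b_i=0$. The pairs $(x_i^*,\lambda_i)$ vary independently, so each $x_i^*(x)-t\lambda_i$ is constant on the section $b_i=0$ of $\mathcal D_i$. Hence $h_i(x,t,0)$ and $h_i(-x,-t,0)$ are finite for every $i$. By Lemma 2.2, $t=0$ and $\mathbb Rx\subset E$.

Thus $M\cap E$ contains a subspace of dimension $N$. This contradicts $k<r_q\le N$.

**Step 5** *Extension to $X$.* Take $d$ from Step 4, with $b_j\ne b_p$ for some $j<p$. Let $\Pi:X\to M$ be a continuous linear projection, and put

$$T_i^0=S_i\Pi+(x_i^*-y_{b_i}^*S_i\Pi)\otimes\varepsilon.$$

Then $y_{b_i}^*T_i^0=x_i^*$. Since $\Psi(d)=0$, we have $\sum_i\lambda_i=1$, and the operator $G_0=T-\sum_iT_i^0$ vanishes on $M$.

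The functionals $y_{b_j}^*$ and $y_{b_p}^*$ are distinct and both equal $1$ at $\varepsilon$, so they are independent. Choose $a\in Y$ with $y_{b_j}^*(a)=0$ and $y_{b_p}^*(a)=1$. Put

$$T_j=T_j^0+(y_{b_p}^*G_0)\otimes a,\qquad T_p=T_p^0+G_0-(y_{b_p}^*G_0)\otimes a,$$

and $T_i=T_i^0$ for the other indices.

Then $\sum_iT_i=T$, and for every $i$ we have $y_{b_i}^*T_i=x_i^*$ and $(T_i-S_i)(M)\subset\mathbb R\varepsilon$. By the definition of $\mathcal D_i$ and Lemma 2.1(ii), $T_i\in\partial^U_{\lambda_i\varepsilon}F_i(0,0)$. Hence $S\in\mathcal A^U_\varepsilon(T,M)$. ∎

**Theorem 3.5** Assume (H1) and (H2), and let $q$ be an integer with $1\le q<\dim Y$.

(i) Suppose that $r_q\ge2$. Then $T\in\partial^B_\varepsilon F(\bar x,\bar y)$ if and only if, for some $U\in\mathcal U$, the set $\mathcal A^U_\varepsilon(T,M)$ is dense for every line $M$. In particular, (2) holds when $p=2$, $\nu_1<\infty$ and $\dim Y\ge\nu_1+3$.

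(ii) Suppose that $\dim X\le r_q$. Then $T\in\partial^B_\varepsilon F(\bar x,\bar y)$ if and only if, for some $U\in\mathcal U$, the set $\mathcal A^U_\varepsilon(T,X)$ is dense. In that case $U$ can be chosen so that this set contains an open dense set, of full measure if $\dim Y<\infty$.

**Proof** Sufficiency follows from Theorem 3.2. In (ii) we use that restriction to a line is a continuous surjection of operator spaces, and so preserves density.

Necessity in (i) is Theorem 3.4. In (ii), if $\dim E<\dim X$, apply Theorem 3.4 with $M=X$. Otherwise $E$ contains a full-dimensional simplex, on which the convex functions $f_i^{y^*}$ are bounded above. Then (CQ) holds, and Theorem 3.3 applies. ∎

When $E$ contains no half-line, an arbitrarily small extra error removes both (H2) and the restriction on the values. The case $\varepsilon=0$ is then included.

**Theorem 3.6** Assume (H1). Suppose that $\dim Y\ge2$, that $E$ contains no half-line, and that $\bar y\in\varepsilon\text{-}F\min(F(\bar x),B)$. Then $T\in\partial^B_\varepsilon F(\bar x,\bar y)$ if and only if there is $U\in\mathcal U$ such that

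$$\mathcal A^U_{\varepsilon+\eta c}(T,M)=L(M,Y)^{p-1}$$

for every $\eta>0$ and every finite-dimensional subspace $M$.

**Proof** Sufficiency is Theorem 3.2.

For necessity, take $y^*\in B^{st}$ with $y^*(y-Tx+\varepsilon)\ge0$ on $\operatorname{graph}F$. Take $q=1$ and any nonzero $\zeta\in Y^*$ with $\zeta(c)=0$, and choose $U$ and $\Omega$ as in Step 1 above. These choices do not depend on $\eta$.

Given $\eta>0$, put $\varepsilon'=\varepsilon+\eta c$. Multiply $y^*$ and $\zeta$ by a common positive constant so that $y^*(\varepsilon')=1$, and use the constructions of that proof with $\varepsilon'$ in place of $\varepsilon$. Now (5) holds with its last term $t$ replaced by $\theta t$, where $\theta=y^*(\varepsilon)<1$.

Let $S$ be arbitrary, and suppose that a nonzero $(x,t)$ satisfies (9). Then $t\ge0$, and taking all $b_i=0$ gives $(1-\theta)t\le0$. So $t=0$, $x\neq0$ and $\mathbb R_+x\subset E$, which is excluded. The conclusion of Step 3 therefore holds for every $S$. Step 4 applies because $E$ contains no line, and Step 5 is unchanged. ∎

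The dimension bounds in Theorems 3.4 and 3.5 cannot be improved.

**Theorem 3.7** Let $\dim Y=q+1<\infty$, let $B$ be bounded, and let $\varepsilon\in\operatorname{int}C$. Prescribe $p\ge2$, numbers $\nu_1,\dots,\nu_{p-1}\in\{0,\dots,q\}$ and an integer $k\ge\max\{r_q,1\}$. There are $C$-convex maps $F_1,\dots,F_p$ on $X=\mathbb R^{k+1}$ with these values of $\nu_i$ such that, for $\bar x=0$ and $\bar y_i=0$:

- (H1) and (H2) hold, $E$ is a $k$-dimensional subspace, and $0\in\partial^B_\varepsilon F(0,0)$;
- $\mathcal A^U_\varepsilon(0,E)$ is not dense for any $U\in\mathcal U$.

Thus (3) is sharp. The equivalence in Theorem 3.5(i) can fail whenever $r_q\le1$, and that in Theorem 3.5(ii) can fail whenever $\max\{r_q,1\}<\dim X<\infty$.

**Proof** Choose $y^*\in B^{st}$ with $y^*(\varepsilon)=1$. Let $H=\ker y^*$, and let $\pi:Y\to H$ be the projection along $\varepsilon$. For $i<p$, let $Q_i$ be a closed Euclidean unit ball in a $\nu_i$-dimensional subspace $L_i\subset H$.

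Since $k+\sum_{i<p}\nu_i\ge(p-1)q$, there is a linear $R^0:\mathbb R^k\to H^{p-1}$ with

$$R^0(\mathbb R^k)+\prod_{i<p}L_i=H^{p-1}.$$

Put $x^0=(2,0,\dots,0)$ and $a=(a_i)_{i<p}=R^0x^0$. After multiplying $R^0$ by a small positive number, the vectors

$$w_i=\varepsilon/p-a_i\quad(i<p),\qquad w_p=\varepsilon/p+\sum_{i<p}a_i$$

belong to $C$. Let $\varphi(x)=\min\{1,x_1\}$. For $x\in\mathbb R^k$ define

$$F_i(x,0)=-\varphi(x)w_i+Q_i\quad(i<p),\qquad F_p(x,s)=-\varphi(x)w_p-\sqrt s\,\varepsilon-\sum_{i<p}Q_i\quad(s\ge0),$$

with empty values elsewhere.

These maps are $C$-convex and satisfy (H1), and $E=\mathbb R^k\times\{0\}$. Moreover $F(x,0)\subset-\varphi(x)\varepsilon+H$. By Lemma 2.1(ii), $0\in\partial^B_\varepsilon F(0,0)$, and (H2) holds with $\theta=0$.

The map $(x,\ell)\mapsto R^0x-\ell$ from $\mathbb R^k\times\prod_{i<p}L_i$ to $H^{p-1}$ is onto and sends $(x^0,0)$ to $a$. Hence, for every $R$ near $R^0$, the equation $Rx-\ell=a$ has a solution with $x_1>1$ and $\ell_i\in Q_i$.

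Consider the nonempty open set of those $S$ for which $R=(\pi S_i)_{i<p}$ is this near to $R^0$. Suppose that one such $S$ lies in $\mathcal A^U_\varepsilon(0,E)$, with decomposition $(T_i)$ and weights $(\lambda_i)$. For the solution $(x,\ell)$ above, put $\ell_p=-\sum_{i<p}\ell_i$ and

$$u_i=-w_i+\ell_i-T_i(x,0)+\lambda_i\varepsilon\qquad(1\le i\le p).$$

Then $\sum_iu_i=0$, and $\pi u_i=a_i+\ell_i-R_ix=0$ for $i<p$. So every $u_i$ is a multiple of $\varepsilon$. No $u_i$ lies in $-K_U$, so all these multiples are nonnegative, and therefore zero.

The subgradient condition for $T_p$ at $(x,s)$ now requires

$$-\sqrt s\,\big(\varepsilon+\sqrt s\,T_p(0,1)\big)\notin-K_U.$$

This is false for small $s>0$, because $\varepsilon$ lies in the open set $K_U$.

For the last assertions, take $k=1$ and $k=\dim X-1$ respectively. In the second case, density of $\mathcal A^U_\varepsilon(0,X)$ would imply density of $\mathcal A^U_\varepsilon(0,E)$. ∎

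**Remark 3.2** Condition (H2) cannot be omitted from Theorems 3.1, 3.4 and 3.5. On $X=\mathbb R$, let $F_1(0)=\{0\}$ and $F_2(s)=-\sqrt s\,c-[0,1]\varepsilon$ for $s\ge0$, with empty values elsewhere. Then $\partial^B_\varepsilon F(0,0)=L(X,Y)$, while $\partial^B_{\lambda\varepsilon}F_2(0,0)=\emptyset$ for all $\lambda\in[0,1]$. This covers both $\varepsilon=0$ and the limiting case $\theta=1$.

## 4 Optimality Condition

Let $D\subset Z$ be a convex cone containing $0$, with positive dual cone $D^*$. In this section $F:X\to2^Y$ is a single $C$-convex map, and $G:X\to2^Z$ is a $D$-convex map with closed epigraph. Consider the problem

$$\text{(P)}\qquad C\text{-}\min F(x)\quad\text{s.t. }x\in A=\{x\in X:G(x)\cap(-D)\ne\emptyset\}.$$

The set $A=\{x:(x,0)\in\operatorname{epi}G\}$ is closed and convex. For $z^*\in D^*$ put $G_{z^*}(x)=\{z^*(z)\varepsilon:z\in G(x)\}$.

**Definition 4.1** A pair $(\bar x,\bar y)$ with $\bar x\in A$ and $\bar y\in F(\bar x)$ is an ε-strictly efficient solution of (P) if $\bar y\in\varepsilon\text{-}F\min(F(A),B)$.

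Theorem 4.1 of [4] gives a necessary condition under $\operatorname{int}D\ne\emptyset$ and a Slater-type assumption. The next condition is also sufficient and uses neither assumption.

**Theorem 4.1** Let $\dim Y\ge3$, $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)\cap(-D)$. Assume that (H1) holds for the map $F$ and that (H2) holds. Then $(\bar x,\bar y)$ is an ε-strictly efficient solution of (P) if and only if there is $U\in\mathcal U$ with the following property. For every $x\ne0$ and every nonempty open $V\subset Y$, there exist $T\in L(X,Y)$, $z^*\in D^*$ and $\alpha,\beta\ge0$ such that

$$Tx\in V+\mathbb R\varepsilon,\qquad\alpha+\beta=1+z^*(\bar z),$$

$$-T\in\partial^U_{\alpha\varepsilon}F(\bar x,\bar y),\qquad T\in\partial^U_{\beta\varepsilon}G_{z^*}\big(\bar x,z^*(\bar z)\varepsilon\big).$$

**Proof** Translate so that $\bar x=0$ and $\bar y=0$. Let $I_A$ have the value $\{0\}$ on $A$ and be empty elsewhere. The pair $(0,0)$ is a solution exactly when $0\in\partial^B_\varepsilon(I_A+F)(0,0)$.

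Sufficiency. Take $T,z^*,\alpha,\beta$ as stated. Then $1-\alpha=\beta-z^*(\bar z)\ge0$. For $x'\in A$, choose $z\in G(x')\cap(-D)$. We have

$$z^*(z)\varepsilon-Tx'+(1-\alpha)\varepsilon\notin-K_U.$$

Since $z^*(z)\le0$, it follows that $-Tx'+(1-\alpha)\varepsilon\notin-K_U$. Thus $T\in\partial^U_{(1-\alpha)\varepsilon}I_A(0,0)$, and $(T,-T)$ is a $(U,\varepsilon)$-decomposition of $0$. Theorem 3.2 applies.

Necessity. Let $\mathcal N$ be the set of $(x^*,\lambda)\in X^*\times\mathbb R$ for which some $z^*\in D^*$ satisfies

$$x^*(x')-\lambda\le z^*(z)\qquad\forall(x',z)\in\operatorname{graph}G.\tag{10}$$

This is a convex cone, stable under increasing $\lambda$, and $x^*-\lambda\le0$ on $A$ for each of its elements.

If $x'\notin A$, strictly separate $(x',0)$ from $\operatorname{epi}G$. The $Z^*$-component of the separating functional belongs to $D^*$, because $\operatorname{epi}G$ is stable under adding $\{0\}\times D$. This gives $(x^*,\lambda)\in\mathcal N$ with $x^*(x')-\lambda>0$. Hence $\sup_{\mathcal N}(x^*-\lambda)$ is the indicator function of $A$.

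Apply the proof of Theorem 3.4 to $F_1=I_A$, $F_2=F$ and the zero operator, with $q=2$ and $M=\mathbb Rx$. Here $r_q=2$. Replace $\mathcal D_1$ by its convex subset $\Omega\times\mathcal N$. By Lemma 2.2 this leaves $h_1$ unchanged, so every step remains valid.

We obtain $U$, independent of $x$ and $V$, and a decomposition $(T,-T)$ with weights $\lambda_1,\lambda_2$ such that

$$Tx\in V+\mathbb R\varepsilon,\qquad y^*_{b_1}T=x_1^*,\qquad(x_1^*,\lambda_1)\in\mathcal N.$$

Let $z^*$ correspond to $(x_1^*,\lambda_1)$ in (10). Put $\alpha=\lambda_2$ and $\beta=\lambda_1+z^*(\bar z)$. Then $\alpha+\beta=1+z^*(\bar z)$, and (10) at $(0,\bar z)$ gives $\beta\ge0$. Finally, on $\operatorname{graph}G$,

$$y^*_{b_1}\big(z^*(z)\varepsilon-z^*(\bar z)\varepsilon-Tx'+\beta\varepsilon\big)=z^*(z)-x_1^*(x')+\lambda_1\ge0.$$

Lemma 2.1(ii) gives $T\in\partial^U_{\beta\varepsilon}G_{z^*}(0,z^*(\bar z)\varepsilon)$. ∎

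**Remark 4.1** Theorem 4.1 covers problems that have no ordinary multiplier. Let $B$ be bounded, $\dim Y\ge3$, $\varepsilon\ne0$, $X=Z=\mathbb R$ and $D=\mathbb R_+$, and put

$$F(x)=\{x\varepsilon\},\qquad G(x)=\{(\max\{0,-1-x\})^2\}.$$

Then $A=[-1,\infty)$, the pair $(0,0)$ is an ε-strictly efficient solution, and the theorem applies. However, for any $y^*\in B^{st}$ and $z^*\ge0$, the quantity $y^*(F(x)+\varepsilon)+z^*G(x)$ is negative for $x$ slightly below $-1$.
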